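# Verifying Rényi Pufferfish Privacy in Hidden Markov Models for Observations of Unbounded Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang and Zhang model discrete privacy mechanisms as hidden Markov models and check Pufferfish privacy up to a chosen observation length. For mechanisms with loops, such a check gives no guarantee on longer observations, and the unbounded problem is undecidable. We determine when unbounded verification is possible for Rényi Pufferfish privacy. For orders $1<\alpha<\beta$, we give a singly exponential length $N$ such that privacy of order $\beta$ on the first $N$ observations implies privacy of order $\alpha$ forever, with the same budget. No mixing, positivity or termination is assumed. Verification is therefore PSPACE-complete with any gap between the orders, and it stays decidable when the prior knowledge has unknown parameters. The gap is necessary. At every fixed rational order, it is undecidable whether a mechanism meets a given budget or has no finite budget at all. Finally, we show that two secrets are protected at some Rényi order exactly when their output distributions are mutually absolutely continuous.

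## 1 Introduction

Differential privacy bounds the influence of one individual on the output of a randomized mechanism [11]. Pufferfish privacy extends this idea to arbitrary secrets and to attackers with prior knowledge about the data [15]. Proofs in both frameworks are easy to get wrong, especially after a mechanism has been discretized. It is thus desirable to verify them automatically.

Liu, Wang and Zhang [16] specify a mechanism by a hidden Markov model (HMM) and prior knowledge by pairs of initial distributions. They prove that verification is NP-hard, and give an algorithm for observation sequences of a fixed length $k$. If the mechanism has loops, $k$ is increased up to a preset value. Their study of Above Threshold shows the risk in stopping, since its privacy loss keeps growing with the length. This leaves a basic question. *When can a verifier stop, and what has it proved by then?*

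For pure privacy, the answer is negative. Chistikov et al. [6] show that the best budget of a labelled Markov chain cannot even be approximated, and their result transfers to HMMs (Section 2). We answer the question for Rényi Pufferfish privacy [18, 20]. This standard relaxation has an order $\alpha>1$ and becomes pure privacy as $\alpha\to\infty$. Like pure privacy, it can be destroyed by events of arbitrarily small probability. One therefore cannot verify it by discarding unlikely observations.

Our contributions are as follows.

1. We prove a completeness threshold. Privacy of order $\beta$ up to an exponential length implies privacy of order $\alpha<\beta$ at all lengths (Section 4.2). In particular, running the algorithm of [16] at one computable length either refutes pure privacy or certifies Rényi privacy of any desired order.
2. We show that verification with a gap between the orders is PSPACE-complete, and that it is decidable for every semialgebraic family of priors (Sections 4.1 and 4.2).
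3. We show that verification without a gap is undecidable at every rational order, even if any gap in the budget is allowed (Section 4.1). Hence Rényi divergence between HMMs is uncomputable.
4. We show that, for each pair of secrets, the difficulty is confined to one critical order, and we characterize when this order exceeds $1$ (Section 5).

## 2 Preliminaries

An HMM $H=((S,p),\Omega,o)$ has a set $S$ of $d$ states, a transition distribution $p$, a finite set $\Omega$ of observations and an observation distribution $o$. All its probabilities are rational. Put $M_a(s,t)=o(s,a)p(s,t)$ and $M_{a_1\cdots a_n}=M_{a_1}\cdots M_{a_n}$. An initial distribution $\pi$ induces a measure $P_\pi$ on infinite observation sequences, in which a prefix $w$ has probability $P_\pi(w)=\pi M_w\mathbf 1$. We write $P_s$ if $\pi$ is concentrated on $s$.

A *labelled chain* is any family of nonnegative matrices $M_a$ whose sum is stochastic. It is equivalent to an HMM with states $(a,t)$. The state $(a,t)$ emits $a$, moves to $(a',t')$ with probability $M_{a'}(t,t')$, and has initial probability $(\pi M_a)(t)$. We use labelled chains in the lower bounds.

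For a pair $(\pi,\tau)$, write $P=P_\pi$ and $Q=P_\tau$. For $\alpha>1$, define
$$Z_n(\alpha)=\sum_{|w|=n}P(w)^\alpha Q(w)^{1-\alpha},\qquad D^n_\alpha=\frac{\ln Z_n(\alpha)}{\alpha-1}.$$
A term is $0$ if $P(w)=0$, and $\infty$ if $P(w)>0=Q(w)$. The value $D_\alpha^n$ is nonnegative and nondecreasing in both $n$ and $\alpha$. Its limit $D_\alpha$ as $n\to\infty$ is the Rényi divergence of $P$ from $Q$ on infinite sequences [12]. We write $Z(\alpha)=\lim_n Z_n(\alpha)$.

## 3 Rényi Pufferfish Privacy Framework

As in [16], conditioning a prior on each secret of a discriminative pair gives two initial distributions. A *scenario* $\mathbb F$ is the set of all pairs $(\pi,\tau)$ obtained in this way. Both directions must be protected, so $(\pi,\tau)\in\mathbb F$ implies $(\tau,\pi)\in\mathbb F$.

**Definition 1.** $H$ is *$(\alpha,\epsilon)$-private* in $\mathbb F$ if $D_\alpha\le\epsilon$ for every pair in $\mathbb F$. It is $(\alpha,\epsilon)$-private *up to length $n$* if $D^n_\alpha\le\epsilon$ for every pair in $\mathbb F$.

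Pure $\epsilon$-Pufferfish privacy implies $(\alpha,\epsilon)$-privacy. In turn, $(\alpha,\epsilon)$-privacy implies $(\epsilon+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-Pufferfish privacy for all $\delta\in(0,1)$ simultaneously [20].

A scenario is *explicit* if it is a finite list of rational pairs. It is *semialgebraic* if it is given by a first-order formula over the reals with rational coefficients. The priors with unknown infection rates in [16] are semialgebraic. Their probabilities can be arbitrarily close to $0$, which we handle through the following property.

**Definition 2.** Let $\kappa\ge1$. A set $\mathbb F$ of pairs is *$\kappa$-root-closed* if every $x\in\mathbb F$ has a partner $y\in\mathbb F$ with $x_i/\kappa\le y_i^2\le\kappa x_i$ in all $2d$ coordinates.

**Lemma 1.** *A set of pairs whose nonzero entries are at least $1/\kappa$ is $\kappa$-root-closed. A semialgebraic scenario is $\kappa$-root-closed for some computable integer $\kappa$.*

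*Proof.* For the first claim, take $y=x$.

Suppose no $\kappa$ works for a semialgebraic $\mathbb F$. By semialgebraic choice, there is a semialgebraic function $k\mapsto x(k)\in\mathbb F$ such that $x(k)$ has no partner with constant $k$. Each coordinate is eventually zero or is asymptotic to $a_ik^{r_i}$ with $a_i>0$ [3]. In the second case, $x_i(\sqrt k)^2/x_i(k)\to a_i$. So $x(\sqrt k)$ is a partner of $x(k)$ for large $k$, a contradiction. To find $\kappa$, test $1,2,\ldots$ with Tarski's decision procedure. ∎

## 4 Rényi Pufferfish Privacy Verification

We state the complexity results in Section 4.1 and develop the algorithm in Section 4.2.

### 4.1 Complexity of the Verification Problem

**Definition 3.** An instance of the *verification problem* consists of $H$, a scenario $\mathbb F$, and rationals $1<\alpha\le\beta$ and $c=e^\epsilon>1$ in binary. A verifier must accept if $H$ is $(\beta,\epsilon)$-private. It must reject if $H$ is not $(\alpha,\epsilon)$-private. Otherwise it may give either answer.

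Thus acceptance proves privacy of order $\alpha$, and rejection disproves privacy of order $\beta$.

**Theorem 1.** *On instances with $\alpha<\beta$, the verification problem is PSPACE-complete for explicit scenarios and decidable for semialgebraic scenarios. Hardness holds for all fixed $\alpha,\beta,\epsilon$.*

**Theorem 2.** *Fix a rational $\alpha>1$ and any $\epsilon>0$. It is undecidable whether an HMM is $(\alpha,\epsilon)$-private in a scenario $\{(\pi,\tau),(\tau,\pi)\}$. This holds under the promise that either it is $(\alpha,\epsilon)$-private or $D_\alpha=\infty$.*

Theorem 2 and the hardness in Theorem 1 are proved in Appendix 1. The undecidability proofs for pure privacy [6] and total variation [14] use a maximum or an absolute value to detect a single word. Rényi divergence is a sum of smooth terms and offers no such test. We obtain an exact equality test from an infinite series instead.

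### 4.2 Verifying Rényi Pufferfish Privacy

The upper bounds follow from our main theorem.

**Theorem 3 (Completeness threshold).** *There is a polynomial $q$ with the following property. Let $H$ be an HMM and $\mathbb F$ a $\kappa$-root-closed scenario, where $\kappa$ is an integer. Let $1<\alpha<\beta$ and $c=e^\epsilon>1$ be rational. Let $m$ be the bit length of $(H,\kappa,\alpha,\beta,c)$, and put $N=2^{q(m)}$. If $H$ is $(\beta,\epsilon)$-private up to length $N$, then $H$ is $(\alpha,\epsilon)$-private.*

The proof uses three lemmas. Fix an integer $b$ such that $e^b\ge\max(\kappa,|\Omega|,ed)$ and all nonzero entries of the $M_a$ are at least $e^{-b}$. The first lemma says that exponential growth of $Z_n$ must become visible early.

**Lemma 2.** *Let $\mathbb F$ be a $\kappa$-root-closed set of pairs, $\beta>1$, $B\ge e$ and $0<\eta\le1$. There is an explicit $N_1\le(2d\beta b/\eta)^{O(d^2)}\ln B$ with the following property. If $Z_{N_1}(\beta)\le B$ for all pairs in $\mathbb F$, then $Z_n(\beta)\le Be^{\eta n}$ for all $n$ and all pairs in $\mathbb F$.*

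This still permits slow growth. The second lemma supplies a decay that offsets it.

**Lemma 3.** *Let $A=4d^2|\Omega|^{1/2}$. There is a computable integer $1\le L\le2^{\mathrm{poly}(|H|)}$ such that, for all initial distributions $\pi,\tau$ and all $n$,*
$$\sum_{|w|=n}\sum_{a\in\Omega}\big|P(wa)Q(w)-P(w)Q(wa)\big|^{1/2}\le A\,2^{-n/L}.$$

The third lemma turns a gap in the order into spare budget.

**Lemma 4.** *For rationals $1<\alpha<\beta$ and $e^\epsilon>1$, there is a computable $\gamma\ge2^{-\mathrm{poly}}$, in terms of their bit length, such that $(\beta,\epsilon)$-privacy up to any length $n$ implies $(\alpha,\epsilon-\gamma)$-privacy up to length $n$.*

Lemma 2 is proved in Appendix 2, and Lemmas 3 and 4 in Appendix 3. We combine Lemmas 2 and 3 by interpolation.

**Proposition 1.** *Let $1<\alpha<\beta$, $\theta=\frac{\beta-\alpha}{\beta-1/2}$ and $\eta=\theta/(4L)$. If the hypothesis of Lemma 2 holds for $\beta,B,\eta$, then for every pair in $\mathbb F$ and every $n$,*
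$$D_\alpha\le D_\alpha^n+\frac{12\alpha^2AB}{(\alpha-1)\eta}\,e^{-\eta n/\alpha}.\tag{1}$$

*Proof.* All $Z_n(\beta)$ are finite by Lemma 2, so $P(w)>0$ implies $Q(w)>0$. Draw the observations from $Q$. Let $\Lambda_n=P(w)/Q(w)$, where $w$ is the prefix of length $n$, and let $Y_n=|\Lambda_{n+1}-\Lambda_n|$.

Since $Q(wa)\le Q(w)$, Lemma 3 gives $\mathbb E Y_n^{1/2}\le A2^{-n/L}$. Lemma 2 gives
$$\mathbb E Y_n^\beta\le Z_n(\beta)+Z_{n+1}(\beta)\le6Be^{\eta n}.$$
As $\alpha=\theta/2+(1-\theta)\beta$, Hölder's inequality yields
$$\mathbb E Y_n^\alpha\le\big(A2^{-n/L}\big)^\theta\big(6Be^{\eta n}\big)^{1-\theta}\le6AB\,e^{-\eta n}.$$
For $n'\ge n$, the triangle inequality now gives
$$\|\Lambda_{n'}\|_\alpha-\|\Lambda_n\|_\alpha\le6AB\sum_{j\ge n}e^{-\eta j/\alpha}\le\frac{12\alpha AB}{\eta}e^{-\eta n/\alpha}.$$
Finally, $D_\alpha^n=\frac{\alpha}{\alpha-1}\ln\|\Lambda_n\|_\alpha$ and $\|\Lambda_n\|_\alpha\ge1$. This proves (1). ∎

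*Proof of Theorem 3.* Put $B=e^{1+(\beta-1)\epsilon}$. Take $\eta$ from Proposition 1 and $\gamma$ from Lemma 4. Each of $\alpha,\beta,\ln B,1/\eta,1/\gamma$ and $1/(\alpha-1)$ is at most $2^{\mathrm{poly}(m)}$. For a suitable polynomial $q$, we therefore have $N\ge N_1$, and the last term of (1) is at most $\gamma$ at $n=N$.

The assumption gives $Z_{N_1}(\beta)\le B$ for all pairs. By Lemma 4, it also gives $D^N_\alpha\le\epsilon-\gamma$. Hence $D_\alpha\le\epsilon$ by (1). ∎

The algorithm of [16] checks that $P(w)\le cQ(w)$ for all $w$ of a given length. This implies privacy of every order up to that length. Taking $\beta=\alpha+1$, we get the following.

**Corollary 1.** *For every rational $\alpha>1$, there is a length $N$, singly exponential in the bit length of $(H,\kappa,\alpha,c)$, such that passing the pure check at length $N$ for all pairs in $\mathbb F$ implies $(\alpha,\epsilon)$-privacy.*

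For explicit scenarios, we use the following procedure.

> **Algorithm 1 (Unbounded check).**
> 1. Put $\alpha'=(\alpha+\beta)/2$.
> 2. Take $N$ from Theorem 3 for the orders $\alpha<\alpha'$.
> 3. Take $\gamma$ from Lemma 4 for the orders $\alpha'<\beta$.
> 4. For each pair in $\mathbb F$, estimate $D^N_{\alpha'}-\epsilon$ to within $\gamma/2$.
> 5. Accept if every estimate is at most $-\gamma/2$. Otherwise reject.

*Proof of the upper bounds in Theorem 1.* If $H$ is $(\beta,\epsilon)$-private, Algorithm 1 accepts by Lemma 4. If it accepts, $H$ is $(\alpha',\epsilon)$-private up to length $N$, and Theorem 3 applies.

We implement step 4 with floating-point arithmetic, following Kiefer [14]. Write $N=2^j$. Compute $(\pi M_w,\tau M_w)$ letter by letter with $k$-bit mantissas, and call the rounded pair a *configuration*. There are no subtractions, so zeros are exact. For $|w|\le N$, the logarithms of the nonzero probabilities $P(w),Q(w)$ have error $O(dN2^{-k})$, and the exponents have polynomially many bits. The error in $\ln Z_N(\alpha')$ is $O(\alpha'dN2^{-k})$. So a polynomial $k$ suffices, and we can work with $2^s$ configurations for a polynomial $s$.

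Let $C_i(x,y)$ count the words of length $2^i$ that lead from configuration $x$ to $y$. Then
$$C_{i+1}(x,y)=\sum_zC_i(x,z)C_i(z,y).$$
Evaluate this recursion depth first with $k'$-bit mantissas. The error in $\ln C_j$ is $O(2^{j+s-k'})$, so a polynomial $k'$ suffices. Summing the Rényi terms over final configurations, weighted by these counts, estimates $\ln Z_N(\alpha')$ in polynomial space. An infinite term is detected exactly.

For a semialgebraic scenario, compute $\kappa$ by Lemma 1 and $N$ by Theorem 3. The statement that $Z_N(\beta)\le c^{\beta-1}$ for all pairs in $\mathbb F$ is a first-order sentence over the reals. Accept exactly when it is true. ∎

These results settle decidability and complexity, but the threshold is far too large for direct practical use. They cover passive observers, and unknown parameters in the initial distributions only.

## 5 The Critical Order

Fix a rational pair $(\pi,\tau)$. Its *critical order* is $\alpha^*=\sup(\{1\}\cup\{\alpha>1:D_\alpha<\infty\})$. Despite Theorem 2, the divergence behaves simply at every other order.

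**Corollary 2.** *If $1<\alpha<\alpha^*$, then $D^n_\alpha$ converges exponentially fast. For rational $\alpha$ in this range, the limit can be computed to any precision from $(H,\pi,\tau,\alpha)$. If $\alpha>\alpha^*$, then $D^n_\alpha$ grows at least linearly in $n$.*

*Proof.* Use Proposition 1 with the root-closed set $\{(\pi,\tau)\}$. For $\alpha<\alpha^*$, enumerate rationals $\beta>\alpha$ and integers $B\ge3$ until $Z_{N_1}(\beta)\le B$. The enumeration stops, and (1) then bounds the error.

For $\alpha>\alpha^*$, pick $\alpha'\in(\alpha^*,\alpha)$. For the orders $\alpha'<\alpha$, we have $N_1\le C\ln B$ with $C$ independent of $B$. If $Z_n(\alpha)\le e^{n/C}$ for some $n\ge C$, then (1) with $B=e^{n/C}$ gives $D_{\alpha'}<\infty$. This is a contradiction. ∎

*Example 1.* Consider discrete Above Threshold from [16] with threshold $2$. Let every query return $1$ on one data set and $2$ on its neighbor. For $n\ge1$,
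$$P(\bot^n\top)=\tfrac1{10}\left(\tfrac13\right)^n+\tfrac4{15}\left(\tfrac23\right)^n,\qquad Q(\bot^n\top)=\tfrac18\left(\tfrac16\right)^n+\tfrac8{15}\left(\tfrac13\right)^n.$$
The ratio $P/Q$ is unbounded, so there is no pure budget. The terms of $Z(\alpha)$ are $\Theta((2^\alpha/3)^n)$, so $\alpha^*=\log_23$. Since $Q/P$ is bounded, this pair of query streams has a finite budget exactly at the orders below $\log_23$. ∎

For general measures, absolute continuity is much weaker than finite Rényi divergence. For HMMs, the two coincide (Appendix 4).

**Theorem 4.** *We have $\alpha^*>1$ if and only if $P$ is absolutely continuous with respect to $Q$.*

Thus, if an explicit scenario has a finite $(\epsilon,\delta)$-budget for each $\delta>0$, then it is Rényi private at some order, and $\epsilon=O(\ln(1/\delta))$ suffices as $\delta\to0$.

## 6 Related Work

*Complexity of verifying privacy.* Liu et al. [16] prove NP-hardness and verify bounded lengths. Chistikov et al. [6] prove that pure privacy is undecidable and identify decidable subclasses. For labelled chains over finite words, total variation [14] and the additive parameter $\delta$ [7] can be approximated in polynomial space. Total variation is also approximable over infinite words [5]. These quantities are bounded, so unlikely events can be ignored. Bun et al. [4] prove PSPACE-completeness of Rényi privacy for Boolean programs, with a gap in the budget. Their outputs have bounded length. Theorem 2 shows that such a gap does not suffice for unbounded outputs.

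*Divergences of hidden Markov models.* Fuh et al. [13] characterize the Rényi divergence rate under regularity assumptions. A rate does not decide whether the total divergence is finite. Cortes et al. [10] study relative entropy of probabilistic automata, and our PSPACE-hardness proof follows their use of automaton universality. Darwin and Kiefer [21, Proposition 11 and Theorem 17] show that it is PSPACE-complete to decide whether $Q(w)/P(w)$ has a positive limit $P$-almost surely. This is absolute continuity, so by Theorem 4 deciding $\alpha^*>1$ is also PSPACE-complete.

*Proof techniques.* The closest precursor of Lemma 2 is the approximate comparison of distance automata by Colcombet and Daviaud [8]. The induction in our sampling lemma is in the spirit of Newman's tester for bounded-width branching programs [19]. Lemma 3 is a quantitative form of merging of opinions [2]. It combines Tzeng's basis construction [22] with a submultiplicativity argument of the kind used for quantum trajectories in [1]. The repetition and mixing steps in Appendix 1 follow [6].

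## Appendix 1: Lower Bounds

Both reductions end with the same mixing step. Given $P,Q$ and a rational $\rho\in(0,1)$, put $P_\rho=\rho P+(1-\rho)Q$. Then $Q\le P_\rho/(1-\rho)$. By monotonicity and convexity of $x^\alpha$,
$$\rho^\alpha Z^{P,Q}(\alpha)\le Z^{P_\rho,Q}(\alpha)\le1+\rho Z^{P,Q}(\alpha).\tag{2}$$
Given $B$, choose $\rho$ with $1+\rho B\le e^{(\alpha-1)\epsilon}$ and $1/(1-\rho)\le e^\epsilon$. If $Z^{P,Q}(\alpha)\le B$, then $P_\rho$ and $Q$ are $(\alpha,\epsilon)$-private in both directions. An infinite divergence remains infinite.

In the chains below, the end markers $\top$ and $\bot$ repeat forever once emitted.

### Hardness in Theorem 1

Universality of a nondeterministic automaton over $\{0,1\}$ is PSPACE-complete [17]. Let the automaton have $n$ states, one of them initial, and put $\mu=1/(2n+2)$.

The chain $Q$ takes each transition with probability $\mu$. In accepting states it emits $\top$ with probability $\mu$. All remaining probability goes to $\bot$. The chain $P$ emits $0$ and $1$ with probability $\mu$ each, and otherwise emits $\top$.

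If the automaton is universal, then $P\le Q/\mu$, so $Z(\beta)\le\mu^{1-\beta}$. Otherwise some $w\top$ is possible only under $P$, and $Z(\alpha)=\infty$. Mixing at order $\beta$ completes the reduction. ∎

### Proof of Theorem 2

For integers $m,j$, put
$$g(m,j)=(2^j+2^{-j})(2^{m-j}+2^{j-m})=2^m+2^{-m}+2^{2j-m}+2^{m-2j}.$$
The following equality test is a Fourier form of the classical identity $\operatorname{dn}(u)\operatorname{dn}(u+K)=k'$ for Jacobi elliptic functions. We prove it directly.

**Lemma 5.** *The sum $\sum_{j\in\mathbb Z}(-1)^j/g(m,j)$ is zero for $m\ne0$ and positive for $m=0$.*

*Proof.* The series converges absolutely. For odd $m$, the substitution $j\mapsto m-j$ changes its sign. For even $m\ne0$, put $t(j)=(4^j-1)/(4^j+1)$. Then
$$t(j)-t(j-m)=\frac{2(2^m-2^{-m})}{g(m,j)}.$$
The left side telescopes to $m$ over even $j$, and also over odd $j$. So the alternating sum vanishes.

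For $m=0$, the terms with $|j|\le3$ give $\frac14-\frac8{25}+\frac{32}{289}-\frac{128}{4225}>0$. The remaining alternating tail is positive. ∎

*Construction.* A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction that gives an integer, and halts if there is none. Halting from a given $n_0$ is undecidable [9].

Write an integer $j$ as $\langle j\rangle$, consisting of $|j|$ copies of its sign. Let $\mathcal L$ consist of the words
$$w=a^{n_0};\langle j_1\rangle a^{n_1};\ \cdots\ ;\langle j_k\rangle a^{n_k}\qquad(k\ge0,\ n_i\ge1,\ j_i\in\mathbb Z)$$
in which $n_0$ is the given start value, some fraction applies to each of $n_0,\ldots,n_{k-1}$, and none applies to $n_k$. Applicability depends only on residues, so $\mathcal L$ is regular. We may assume it is nonempty, since otherwise the program does not halt.

Let $u_i/v_i$ be the fraction selected for $n_{i-1}$, and put $m_i=v_in_i-u_in_{i-1}$. All $m_i$ vanish exactly when $n_0,\ldots,n_k$ is the halting computation. Define
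$$G(w)=\prod_{i=1}^kg(m_i,j_i),\qquad\sigma(w)=(-1)^{j_1+\cdots+j_k}.$$
The product $G$ expands into $4^k$ monomials. Let $G_0(w)$ be the monomial that selects $2^{2j_i-m_i}$ when $j_i>0$, and $2^{m_i-2j_i}$ otherwise.

Call a function on words *recognizable* if a finite automaton with nonnegative rational weights computes it as a sum over runs. Such functions are closed under pointwise product. Functions defined on a language are extended by $0$.

We claim that $G$, $G+\sigma G_0$ and $1/G_0$ are recognizable. Before reading $a^{n_{i-1}}$, the automaton guesses whether it is the last block. If not, it guesses $u_i/v_i$ and one of the four monomials. It checks the fraction by counting residues, and keeps the guess until the end of $a^{n_i}$. At most two guesses are stored at once.

The exponent of the guessed monomial is linear in $n_{i-1},j_i,n_i$. Its value is therefore accumulated by one constant factor per letter. This gives exactly one accepting run for each monomial of $G$.

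The finite control can also record $\sigma$, and whether the run is the one for $G_0$. Giving that run the final weight $1+\sigma\in\{0,2\}$ computes $G+\sigma G_0$. Keeping only that run and inverting its weights computes $1/G_0$. This proves the claim.

Let $U$ bound all numerators and denominators in the program. Put
$$z(w)=4^{-(U+1)\sum_in_i},\qquad E=z/G_0.$$
Since $\sum_i|m_i|\le2U\sum_in_i$, we have $E(w)\le4^{-\sum_i|j_i|-\sum_in_i}$. Hence
$$0<e_0:=\sum_{w\in\mathcal L}E(w)\le\sum_{k\ge0}(1/3)^{k+1}(5/3)^k<\infty.$$
The number $e_0$ is a computable rational. Indeed, after useless states are removed from the automaton for $E$, it is given by a convergent geometric series of rational matrices.

The function $R=E\,(G+\sigma G_0)/e_0$ is recognizable, and
$$\Xi:=\sum_{w\in\mathcal L}\frac{R(w)}{G(w)}=1+\frac1{e_0}\sum_{w\in\mathcal L}\frac{\sigma(w)z(w)}{G(w)}.$$
The last series converges absolutely because $G\ge G_0$. Sum over $j_1,\ldots,j_k$ first and apply Lemma 5. We find that $\Xi>1$ if the program halts, and $\Xi=1$ otherwise.

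*Reduction.* For $W=w_1\#\cdots w_r\#$ with $r\ge1$ and $w_i\in\mathcal L$, put
$$\hat R(W)=\prod_iR(w_i),\qquad\hat G(W)=r^2\prod_iG(w_i).$$
Both functions are recognizable, since a factor $r$ is obtained by guessing one separator. The sum $\sum_W\hat R/\hat G=\sum_r\Xi^r/r^2$ is infinite if the program halts, and less than $2$ otherwise.

Write $\alpha=x/y$ with integers $x>y\ge1$. The recognizable functions $f=\hat R\hat G^{x-y-1}$ and $f'=\hat R\hat G^{x-1}$ have the same support, and $f^\alpha f'^{\,1-\alpha}=\hat R/\hat G$.

Take automata for $f$ and $f'$ with one initial state of weight $1$. Regard final weights as transitions labelled $\top$. Multiply all transition weights by $t^{x-y}$ and $t^x$, respectively. Choose the rational $t>0$ so small that each state has outgoing weight at most $1/2$, and give the remaining probability to $\bot$. The resulting chains $P,P'$ terminate almost surely. Since $\alpha(x-y)+(1-\alpha)x=0$, the powers of $t$ cancel:
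$$P(W\top)^\alpha P'(W\top)^{1-\alpha}=\hat R(W)/\hat G(W).$$

Let $P''$ be $P$ with $\top$ renamed to $\bot$, and put $Q=(P'+P'')/2$. Outputs ending in $\top$ contribute $2^{\alpha-1}\sum_W\hat R/\hat G$ to $Z^{P,Q}(\alpha)$. On outputs ending in $\bot$, we have $Q\ge P/2$, so they contribute at most $2^{\alpha-1}$.

Thus $Z^{P,Q}(\alpha)=\infty$ if the program halts, and $Z^{P,Q}(\alpha)\le3\cdot2^{\alpha-1}$ otherwise. Mixing by (2) completes the proof. ∎

## Appendix 2: Proof of Lemma 2

We shrink a long witness of growth to a short one. The difficulty is that all hidden paths must be shrunk in the same proportion. We first solve this problem for graphs.

A *layered graph* of width $d$ has layers $V_0,\ldots,V_m$ with at most $d$ vertices each. *Step* $t$ consists of the weighted edges from $V_{t-1}$ to $V_t$. A path *crosses* an interval $I$ of steps if it runs from the first layer of $I$ to the last.

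Let $W(u,v)$ be the largest weight of a crossing path from $u$ to $v$. For $X\subseteq I$, define $W_X(u,v)$ in the same way, counting only the weights in steps of $X$. Inequalities between these quantities are asserted for pairs $u,v$ joined by a crossing path.

**Lemma 6 (Sampling).** *For $0<\xi\le1$, there is $C=(2d/\xi)^{O(d^2)}$ with the following property. For every layered graph of width $d$ with $m$ steps and weights in $[-1,1]$, and every $\lambda\in(0,1]$, some set $X$ of steps satisfies*
$$W_X(u,v)\le\lambda W(u,v)+\xi\lambda m+C\ \text{ for all }u,v,\qquad|X|\le\lambda m+\xi\lambda m+C.$$

*Proof.* The second inequality follows from the first after adding a disjoint path with all weights $1$. So we prove only the first.

Call an interval $I$ *$(\xi,C)$-good* if, for every $\lambda\in(0,1]$, some $X\subseteq I$ satisfies $W_X\le\lambda W+\xi\lambda|I|+C$. A single step is $(0,1)$-good, with $X=\emptyset$. A concatenation of $r$ intervals that are $(\xi,C)$-good is $(\xi,rC)$-good.

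*The induction.* A *lane system* on $I$ is a set of $k\ge1$ vertex-disjoint crossing paths, called lanes. If there is none, there is nothing to prove. For a subinterval $J$, define a digraph $E_J$ on the lanes. It has an arc from one lane to another if a path within $J$ leads from a vertex of the first to a vertex of the second. Let $c(J)$ be its number of strongly connected components.

The *rank* of the system is $(k,c(I))$, ordered lexicographically. There are at most $d^2$ ranks. Put $K=\lceil3d^2/\xi\rceil$ and $\delta=1/K$.

Suppose that every interval with a lane system of larger rank is $(\xi',C)$-good, where $C\ge1$ and $\xi'+3\delta\le1$. We show that $I$ is $(\xi'+3\delta,\,816d^4K^3C)$-good. Downward induction, starting from $\xi'=0$ and $C=1$, then proves the lemma.

*Pieces.* Call a nonempty subinterval $J$ *complete* if $c(J)=c(I)$ and every path crossing $J$ meets a lane. Any other nonempty subinterval has a lane system of larger rank, because either a lane can be added or $c(J)>c(I)$.

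Cut $I$ greedily into shortest complete intervals, called *pieces*, and a remainder that is not complete. Removing the last step of a piece leaves an interval that is empty or not complete. So each piece, and the remainder, is $(\xi',2C)$-good.

Call the components of $E_I$ *classes*. For a piece $J$, we have $E_J\subseteq E_I$ and $c(J)=c(I)$, so the components of $E_J$ are exactly the classes. A crossing path meets a lane in every piece. The class of the lanes it meets changes at most $d-1$ times.

A *joint* consists of $d+2$ consecutive pieces. Suppose that two paths cross a joint and meet there only lanes of one class $\mathcal C$. Then we can *splice* them: the start of the first is connected to the end of the second.

To see this, follow the first path onto a lane in the first piece. In each of the next $d$ pieces, the set of reachable lanes of $\mathcal C$ grows, unless it is already all of $\mathcal C$. In the last piece, follow a lane that the second path meets, and switch to that path.

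*Groups.* Divide the pieces into batches of $K$ consecutive disjoint joints, with less than one batch left over. Select a shortest joint from each batch. This gives
$$I=G_0z_1G_1\cdots z_rG_r,\qquad\sum_j|z_j|\le\delta|I|,$$
where the $z_j$ are the selected joints. Each *group* $G_j$ is $(\xi',C_1)$-good with $C_1=4K(d+2)C$.

For a crossing path $\rho$ and $0<j<r$, call $G_j$ *steady with class $\mathcal C$* if $\rho$ meets only lanes of $\mathcal C$ in $z_jG_jz_{j+1}$. A change of class lies in at most two such windows. Counting $G_0$ and $G_r$, at most $2d$ groups are not steady. Adjacent steady groups have the same class.

Let $f_j(\mathcal C)$ be the largest weight on $G_j$ of a crossing path for which $G_j$ is steady with class $\mathcal C$. Any lane of $\mathcal C$ is such a path. By splicing in the joints, every crossing path $\rho$ can be changed into a path $\rho^*$ with the same endpoints, such that:

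- $\rho^*$ agrees with $\rho$ on the groups that are not steady for $\rho$;
- $\rho^*$ has weight $f_j(\mathcal C)$ on each group that is steady for $\rho$ with class $\mathcal C$.

*Sampling.* Put $T=KC_1$ and $\xi''=\xi'+\delta$. If $\lambda|G_j|\ge T$, set $\lambda_j=\lambda$. Otherwise let $h_j=\min(1,T/|G_j|)\ge\lambda$, with $h_j=1$ for an empty group. Independently set $\lambda_j=h_j$ with probability $\lambda/h_j$, and $\lambda_j=0$ with the remaining probability. Then
$$\mathbb E\lambda_j=\lambda,\qquad|\lambda_j-\lambda|\,|G_j|\le T,\qquad\operatorname{Var}(\lambda_j)|G_j|^2\le\lambda T|G_j|.$$
In every outcome, either $\lambda_j\in\{0,1\}$ or $C_1\le\delta\lambda_j|G_j|$. So there is $X_j\subseteq G_j$ such that, within $G_j$,
$$W_{X_j}\le\lambda_j\big(W+\xi''|G_j|\big).\tag{3}$$

For each class $\mathcal C$, the partial sums of $(\lambda_j-\lambda)(f_j(\mathcal C)+\xi''|G_j|)$ over $0<j<r$ form a martingale of variance at most $4\lambda T|I|$. Apply Doob's $L^2$ inequality and sum over the classes. We obtain an outcome in which all these partial sums have absolute value at most $\Delta=4\sqrt{d\lambda T|I|}$. Fix it, and let $X=\bigcup_jX_j$.

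Take a path attaining $W_X(u,v)$. In each group, replace its segment by a heaviest segment between the same vertices, and call the result $\rho$. Let $y_j$ be the weight of $\rho^*$ on $G_j$, plus $\xi''|G_j|$. By (3), $W_X(u,v)\le\sum_j\lambda_jy_j$.

There are at most $2d$ groups that are not steady for $\rho$, and the steady ones form at most $2d$ runs. Hence
$$\sum_j(\lambda_j-\lambda)y_j\le4dT+4d\Delta\le4dT+\delta\lambda|I|+64d^3KT.$$
Also $\sum_jy_j\le W(u,v)+(\delta+\xi'')|I|$, because $\rho^*$ joins $u$ to $v$. Since $T\le12dK^2C$, these bounds give the claimed parameters. ∎

*Proof of Lemma 2.* Put $D=2^{d^2}$. Every word has a *substitute* of length at most $D$ whose matrix has the same zero pattern. Choose an integer $\ell\ge D$ with
$$d^2\ln(b\ell+2)+15\beta bD\le\eta\ell/4.\tag{4}$$
We can take $\ell=(\beta bD/\eta)^{O(1)}$. Let $\xi=\eta/(8\beta b)$, take $C$ from Lemma 6, and set
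$$m_0=\lceil\max(C/\xi,\ln B)\rceil,\qquad N_1=13m_0\ell.$$
Fix $(\pi,\tau)\in\mathbb F$. Since $N_1\ge D$, the hypothesis applied to substitutes shows that $P(w)>0$ implies $Q(w)>0$ for all $w$.

*From words to a graph.* The *type* of a block $w\in\Omega^\ell$ is $M_w$ with each nonzero entry rounded down to an integer power of $e$. There are at most $\Theta=(b\ell+2)^{d^2}$ types. Let $\nu(T)\le e^{b\ell}$ be the number of blocks of type $T$.

Fix $m\ge m_0$. Choose the sequence of types $T_1,\ldots,T_m$ that contributes most to $Z_{m\ell}(\beta)$. Choose states $s_0,\ldots,s_m$ maximizing $\pi(s_0)\prod_tT_t(s_{t-1},s_t)$. This product is positive.

Form a layered graph whose layers are copies of $S$. In step $t$, it has an edge $(u,v)$ whenever $T_t(u,v)>0$, of weight
$$(\beta-1)\ln T_t(u,v)-\beta\ln T_t(s_{t-1},s_t)-\ln\nu(T_t).$$
These weights lie in $[-\beta b\ell,\beta b\ell]$. Define the finite number
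$$\Phi=\beta\ln\pi(s_0)-\max_{u,v}\big\{(\beta-1)\ln\tau(u)+W(u,v)\big\}.$$

A word $w$ with these types satisfies $P(w)\le e^{b(m+1)}\pi(s_0)\prod_tT_t(s_{t-1},s_t)$. It also satisfies $Q(w)\ge\tau(u_0)\prod_tT_t(u_{t-1},u_t)$ for every crossing path $u_0,\ldots,u_m$. There are $\prod_t\nu(T_t)$ such words. Therefore
$$\ln Z_{m\ell}(\beta)\le\Phi+m(\ln\Theta+2\beta b).\tag{5}$$

*Shrinking.* Choose $\lambda=2^{-k}$, with $k\ge0$ an integer, such that $m_0\le\lambda m<2m_0$. After scaling the weights, Lemma 6 gives $X$ with
$$|X|\le3\lambda m,\qquad W_X\le\lambda W+\eta\ell\lambda m/4.$$
Taking partners $k$ times gives $(\pi',\tau')\in\mathbb F$ whose coordinates are within a factor $\kappa\le e^b$ of the $\lambda$-th powers of those of $(\pi,\tau)$.

Build short words as follows. At each $t\in X$, put any block of type $T_t$. Replace each maximal run of other steps by a fixed substitute for its blocks. We obtain $\prod_{t\in X}\nu(T_t)$ distinct words $w'$ of a common length at most $(2|X|+1)\ell\le N_1$. Each of them satisfies
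$$P_{\pi'}(w')\ge e^{-b-bD(|X|+1)}\,\pi(s_0)^\lambda\prod_{t\in X}T_t(s_{t-1},s_t),$$
$$P_{\tau'}(w')\le e^{3b(|X|+1)}\max_{u_0,\ldots,u_m}\tau(u_0)^\lambda\prod_{t\in X}T_t(u_{t-1},u_t).$$
The maximum is over crossing paths. For the second bound, expand the matrix product into at most $d^{2|X|+2}$ terms. Entries of substitutes are at most $1$. Each nonzero term extends to a crossing path, since substitutes preserve zero patterns.

Now apply the hypothesis to $(\pi',\tau')$ and sum over the words $w'$. This gives
$$\ln B\ge\lambda\Phi-\eta\ell\lambda m/4-\beta b(D+4)(|X|+1).$$
We have $\ln B\le\lambda m$ and $|X|+1\le4\lambda m$. Hence $\Phi\le m(1+\eta\ell/4+12\beta bD)$. By (4) and (5), $\ln Z_{m\ell}(\beta)\le\eta m\ell/2$.

For $n\ge m_0\ell$, take $m=\lceil n/\ell\rceil$ to get $Z_n(\beta)\le e^{\eta n}$. For smaller $n$, the hypothesis gives $Z_n(\beta)\le B$. ∎

## Appendix 3: Proofs of Lemmas 3 and 4

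*Proof of Lemma 3.* Call the sum in the lemma $r_n(\pi,\tau)$, and put $B_n=\sum_{|w|=n}\sqrt{P(w)Q(w)}\le1$.

Suppose $P(w)Q(w)>0$. Let $p_a,q_a$ be the two conditional distributions of the next observation, and let $h_w=1-\sum_a\sqrt{p_aq_a}$. Two applications of Cauchy–Schwarz give
$$\sum_a|p_a-q_a|^{1/2}\le|\Omega|^{1/2}(8h_w)^{1/4}.$$
Multiply by $\sqrt{P(w)Q(w)}$, sum over $w$, and use Hölder's inequality. We obtain $r_n^4\le8|\Omega|^2(B_n-B_{n+1})$. So the sequence $(r_n)$ has $\ell^4$ norm at most $2|\Omega|^{1/2}$.

Let $R_n$ be the sum of $r_n$ over all pairs of point distributions. Its $\ell^4$ norm is at most $A/2$. By bilinearity and subadditivity of the square root, $r_n(\pi,\tau)\le R_n$.

Put $K_w=M_w\otimes M_w$ and $y_a=M_a\mathbf1\otimes\mathbf1-\mathbf1\otimes M_a\mathbf1$. For $y\in\mathbb R^{S\times S}$, define
$$[y]_n=\sum_{|w|=n}\sum_{s,t}|(K_wy)(s,t)|^{1/2}.$$
Then $R_n=\sum_a[y_a]_n$.

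The span $V$ of all $K_uy_a$ is invariant under the $K_w$. It has a basis of at most $d^2$ vectors $v_i=K_{u_i}y_{a_i}$ with $|u_i|<d^2$. By Cramer's rule, the coefficients of any $y\in V$ in this basis are at most $\Gamma^2\|y\|_\infty$ in absolute value, where $1\le\Gamma\le2^{\mathrm{poly}(|H|)}$.

With $F_n=\sum_i[v_i]_n$, it follows that $[y]_n\le\Gamma F_n[y]_0$ for all $y\in V$. Apply this to every $K_uy_a$ with $|u|=j$, and sum. We get
$$R_{n+j}\le\Gamma F_nR_j.$$
Since $[v_i]_n\le R_{n+|u_i|}$, the sequence $(F_n)$ has $\ell^4$ norm at most $d^2A/2$. For $L=\lceil(\Gamma d^2A)^4\rceil$, some $1\le n_0\le L$ therefore has $\Gamma F_{n_0}\le1/2$. Thus $R_{j+n_0}\le R_j/2$ for all $j$. Together with $R_j\le A/2$, this gives $R_n\le A2^{-n/L}$. ∎

*Proof of Lemma 4.* Work with the distributions $P,Q$ on $\Omega^n$. By symmetry of the scenario, they have the same support. Let $E=\{w:P(w)\le e^{\epsilon/2}Q(w)\}$ and $q_0=1-e^{-\epsilon/2}$. Markov's inequality gives $q:=Q(E)\ge q_0$.

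The relative entropy of $Q$ from $P$ is at most their divergence of order $\beta$, hence at most $\epsilon$. By data processing, $q\ln(q/P(E))-q\le\epsilon$. Since $\epsilon/q_0\le2+\epsilon$, we get $P(E)\ge q_0e^{-3-\epsilon}$.

Put $Y=(e^{-\epsilon}P/Q)^{\beta-1}$ and $s=\frac{\alpha-1}{\beta-1}$. Then $\mathbb E_PY\le1$, and $Y\le e^{-(\beta-1)\epsilon/2}$ on $E$. For $y\ge0$, Taylor's formula and concavity give
$$y^s\le1-s+sy-\tfrac{s(1-s)}2\max(1-y,0)^2.$$
Hence $e^{(\alpha-1)(D_\alpha^n-\epsilon)}=\mathbb E_PY^s\le1-g$, where
$$g=\tfrac{s(1-s)}2\big(1-e^{-(\beta-1)\epsilon/2}\big)^2q_0e^{-3-\epsilon}.$$
Each factor is at least $2^{-\mathrm{poly}}$, because $e^\epsilon$ is part of the input. Take $\gamma=g/(\alpha-1)$. ∎

## Appendix 4: Proof of Theorem 4

Finite Rényi divergence of an order above $1$ implies $P\ll Q$ [12]. Conversely, assume $P\ll Q$. We show that the privacy loss has an exponential tail, uniformly in the length.

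Run $H$ from $\pi$. After a prefix $u$ of length $t$, let $s_t$ be the hidden state and $U_t$ the support of $\tau M_u$. Write $P_U$ for the law started uniformly on $U$.

Suppose $(s,U)$ occurs with positive probability, after a prefix $u$. Then $U\ne\emptyset$ and $P_s\ll P_U$. Indeed, $P_U(E)=0$ gives $Q(uE)=0$, hence $P(uE)=0$ and $P_s(E)=0$.

*One test.* Under $P_s$, let $\Lambda_n=P_s(v)/P_U(v)$ for the prefix $v$ of length $n$. By absolute continuity, $\Lambda_n$ is almost surely bounded. Choose $K\ge1$ such that $\sup_n\Lambda_n\le K$ with probability at least $1/2$, for each of the finitely many pairs $(s,U)$ that occur.

The test *fails* at the first time $F$ with $\Lambda_F>K(2-\frac1{F+1})$. Then $F\ge1$ and $\Pr(F<\infty)\le1/2$.

Suppose it fails at time $n+1$ on $va$. Let $p,q$ be the conditional probabilities of $a$ after $v$ under $P_s$ and $P_U$. Comparing the two consecutive thresholds gives $1-q/p\ge1/(2(n+2)^2)$. Thus
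$$p\le2(n+2)^2|p-q|^{1/2},\qquad P_s(v)\le\sqrt{2KP_s(v)P_U(v)}.$$
By Lemma 3,
$$\Pr(F=n+1)\le2(n+2)^2\sqrt{2K}\,A2^{-n/L}.$$
So there is $\zeta>0$ with $\mathbb E[e^{\zeta F};F<\infty]\le3/4$ for all these pairs.

*Restarting.* Start a test at time $0$. After each failure, start a new test from the current pair $(s_t,U_t)$. By the strong Markov property, almost surely some test never fails. Its starting time $\sigma$ satisfies $\mathbb Ee^{\zeta\sigma}\le\sum_{i\ge0}(3/4)^i=4$.

Let $e^{-b}$ bound the nonzero entries of $\tau$ and of the $M_a$ from below. Fix integers $n,x\ge1$, and let $w$ be the prefix of length $n$. If $n\le x$, then $P(w)/Q(w)\le e^{b(x+1)}$.

Otherwise, for each $t\le x$, write $w=uv$ with $|u|=t$. On the event $\sigma=t$,
$$Q(w)\ge e^{-b(t+1)}P_{U_t}(v)\ge e^{-b(x+1)}P_{s_t}(v)/(2K).$$
For each fixed $t$, we also have
$$\Pr\big(P_{s_t}(v)\le e^{-x}P(w)\big)\le\sum_{u,v,s}(\pi M_u)(s)\,e^{-x}P(uv)\le e^{-x}.$$
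Consequently, for all $n$ and $x$,
$$\Pr\Big(\frac{P(w)}{Q(w)}>2Ke^{b(x+1)+x}\Big)\le4e^{-\zeta x}+(x+1)e^{-x}.$$
Hence $Z_n(\alpha)=\mathbb E_P[(P(w)/Q(w))^{\alpha-1}]$ is bounded in $n$ when $\alpha>1$ is sufficiently close to $1$. ∎
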